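# How Well Can One Subspace Approximate Many Groups?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy must an efficient algorithm give up when $k$ groups share one low-dimensional representation? We study socially fair low-rank approximation, which minimizes the largest reconstruction error among the groups. For every Schatten norm with $2\le p\le\infty$, including the Frobenius and spectral norms, we show that the approximation threshold is $\sqrt{2\ln k}$. A randomized polynomial-time algorithm attains the ratio $(1+o(1))\sqrt{2\ln k}$ at every rank, without extra dimensions. No such algorithm attains $(1-\varepsilon)\sqrt{2\ln k}$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. The lower bound holds when every group is a single point. It therefore also determines the order of approximability of the width of a point set, for which earlier hardness results gave only a small power of $\log k$.

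## 1 Introduction

A representation shared by several populations should reconstruct each of them well. Socially fair low-rank approximation asks for the $r$-dimensional subspace that minimizes the largest of $k$ reconstruction errors. With one group, a singular value decomposition solves the problem. With many groups, every constant approximation factor is NP-hard (Song et al., 2024). We determine how the best efficiently attainable factor grows with $k$.

A single group shows what can go wrong with a convex relaxation. Take $A=\operatorname{diag}(0_{s-1},I_s)$ and discard $s$ of its $2s-1$ dimensions. Every choice has spectral error one. Now replace the projector onto the discarded subspace by $X=\operatorname{diag}(I_{s-1},I_s/s)$. This matrix has trace $s$ and satisfies $\|AXA^\top\|_{\rm op}=1/s$ and $\operatorname{tr}(AXA^\top)=1$. Both values are consistent with an error of $1/\sqrt s$. The zero directions hide the cost of the one dimension that remains to be chosen.

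Our algorithm imposes a trace constraint on the remaining dimensions alone. Which dimensions remain depends on the relaxed solution, so the constraint is updated along a sequence of convex projections. Gaussian rounding then loses a factor $(1+o(1))\sqrt{2\ln k}$.

We prove that this loss is unavoidable, including its leading constant. The reduction uses a tensor power of a subspace that encodes a Boolean formula. For a satisfiable formula, the tensor power contains a vector with one nonzero entry in each block. For a formula far from satisfiable, almost all the mass of every vector is spread over exponentially many entries per block. Random sign patterns distinguish the two cases by a Gaussian tail.

## 2 Related Work

**Low-rank approximation for several groups.** Samadi et al. (2018) and Tantipongpipat et al. (2019) solve fair PCA by semidefinite programming, with extra dimensions when there are many groups. Fries et al. (2026) study the statistical guarantees of worst-group objectives. For Frobenius error, Song et al. (2024) give an approximation scheme whose running time is exponential in the rank. Their polynomial-time algorithm enlarges the rank and has a ratio polynomial in $r$. Our algorithm keeps the rank, and its ratio depends only on $k$.

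**Groups consisting of one point.** This case is the outer radius problem. For $r=d-1$, the relaxation of Nemirovski, Roos and Terlaky (1999) gives the ratio $\sqrt{2\ln(2k)}$. Varadarajan et al. (2007) obtain $O(\sqrt{\log k})$ at every rank by combining deterministic and randomized rounding. They exclude a ratio $(\log k)^c$, for some small $c>0$, unless NP has quasi-polynomial algorithms. Their rounding, and that of Deshpande, Tulsiani and Vishnoi (2011), also adapts to larger groups under Frobenius error. For $p=2$, our algorithm thus contributes the leading constant at every rank. For spectral error on general groups, we know of no earlier polylogarithmic ratio.

**Hardness from random signs.** Deshpande et al. (2011), Guruswami et al. (2016) and Briët, Regev and Saket (2017) use random signs to separate coordinate vectors from spread vectors. The latter two papers enforce consistency by restricting to a subspace. We use both ideas. Their reductions produce constant gaps. To reach $\sqrt{2\ln k}$, vectors must spread over many more entries than the logarithm of the instance size.

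**Other ingredients.** Tensoring amplifies hardness for operator norms and sparse vectors (Bhattiprolu et al., 2019, 2025). Our analysis of the tensor power uses a simple eigenvalue bound for subgraphs of the cube, a subject studied by Bollobás, Lee and Letzter (2018). It also trades overlap with a subspace against support size, as approximate ground-state projectors do with Schmidt rank (Arad, Landau and Vazirani, 2012). Choosing constraints in response to the relaxed solution follows the round-or-cut approach of Carr et al. (2000).

## 3 A Relaxation That Tracks the Remaining Dimensions

Let $A_1,\dots,A_k$ be rational matrices with $d$ columns, where $k\ge2$. Fix $1\le r<d$ and put $s=d-r$. We write $\|\cdot\|_p$ for the Schatten norm, so that $\|\cdot\|_2=\|\cdot\|_F$ and $\|\cdot\|_\infty=\|\cdot\|_{\rm op}$. The Euclidean norm of a vector is $|x|$, and $Q_F$ is the orthogonal projector onto a subspace $F$. In terms of the projector $Q$ onto the discarded subspace, the problem is

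$$
\mathrm{OPT}=\min_{\operatorname{rank}Q=s}\operatorname{cost}(Q),\qquad
\operatorname{cost}(Q)=\max_{g\le k}\|A_gQ\|_p. \tag{1}
$$

**Theorem 1 (Approximation at every rank).** *Fix a rational $p\ge2$ or $p=\infty$. A randomized polynomial-time algorithm returns an orthogonal projector $Q$ of rank $s$ such that, with probability at least $1/2$,*

$$
\operatorname{cost}(Q)\le\Big(\sqrt{2\ln k}+O\big((\ln k)^{1/4}\big)\Big)\mathrm{OPT}.
$$

*The implied constant is absolute.*

In this section, convex programs and eigendecompositions are exact. Appendix A.1 treats finite precision. Suppose first that $\mathrm{OPT}\le1$, and let $Q_*$ be optimal. Define

$$
\mathcal K=\{X:\ 0\preceq X\preceq I,\ \ \|A_gXA_g^\top\|_{p/2}\le1\text{ for all }g\}.
$$

For a subspace $F$ with $m=s-\dim F\ge1$, let $\mathcal C(F)$ consist of those $X\in\mathcal K$ for which some $Y$ satisfies

$$
0\preceq Y\preceq X,\qquad YQ_F=0,\qquad \operatorname{tr}Y=m,\qquad
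\operatorname{tr}(A_gYA_g^\top)\le m^{1-2/p}\ \text{ for all }g. \tag{2}
$$

Since $p\ge2$, the set $\mathcal C(F)$ is compact and convex. It contains $Q_*$ for every $F$. Indeed, the range of $Q_*$ meets $F^\perp$ in dimension at least $m$. Let $Y$ project onto $m$ dimensions of this intersection. Then $A_gYA_g^\top$ has rank at most $m$ and Schatten $p/2$ norm at most one, and Hölder's inequality bounds its trace.

Fix $0<\theta\le1/144$ and start at $X_0=0$. Let $F_t$ be spanned by the eigenvectors of $X_t$ with eigenvalue at least $\theta$. Stop if $\dim F_t\ge s$. Otherwise let $X_{t+1}$ be the Frobenius projection of $X_t$ onto $\mathcal C(F_t)$, and stop if $\|X_{t+1}-X_t\|_F\le\theta$.

**Proposition 2 (A cheap subspace and a diffuse remainder).** *The iteration stops after at most $s/\theta^2+1$ projections. The last subspace $F=F_t$ has $\operatorname{cost}(Q_F)\le\theta^{-1/2}$. If $m=s-\dim F\ge1$, the matrix $Y$ certifying $X_{t+1}\in\mathcal C(F)$ satisfies*

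$$
\|Y\|_{\rm op}\le2\theta,\qquad \|A_gY^{1/2}\|_p\le1,\qquad \|A_gY^{1/2}\|_F\le m^{1/2-1/p}. \tag{3}
$$

*Proof.* Projection onto a convex set containing $Q_*$ gives

$$
\|X_{t+1}-Q_*\|_F^2\le\|X_t-Q_*\|_F^2-\|X_{t+1}-X_t\|_F^2. \tag{4}
$$

The initial squared distance is $s$, which bounds the number of steps. The cost bound follows from $Q_F\preceq X_t/\theta$ and $X_t\in\mathcal K$.

The matrix $Y$ is supported on $F^\perp$ and is dominated by $X_{t+1}$. The compression of $X_t$ to $F^\perp$ has norm at most $\theta$, so that of $X_{t+1}$ has norm at most $2\theta$. This proves the first bound in (3). The other two follow from (2) and $X_{t+1}\in\mathcal K$. ∎

**Rounding the remainder.** Let $G$ be a $d\times m$ standard Gaussian matrix. For any $H$ with $d$ columns,

$$
\mathbb E\|HG\|_{\rm op}\le\|H\|_F+\sqrt m\,\|H\|_{\rm op},\qquad
\mathbb E\min_{|z|=1}|HGz|\ge\|H\|_F-(\sqrt m+1)\|H\|_{\rm op}. \tag{5}
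$$

These are the Chevet–Gordon inequalities (Gordon, 1985), combined with $\|H\|_F-\|H\|_{\rm op}\le\mathbb E|Hw|\le\|H\|_F$ for a standard Gaussian vector $w$. We also use Gaussian concentration: a centered $1$-Lipschitz function $f$ of $G$ satisfies $\mathbb Ee^{\lambda f}\le e^{\lambda^2/2}$ for all real $\lambda$. Put $u=\sqrt{2\ln(4k)}$.

**Proposition 3 (Rounding without losing a dimension).** *Let $Y$ be as in Proposition 2 and set $U=Y^{1/2}G/\sqrt m$. With probability at least $0.6$, the range $V$ of $U$ is an $m$-dimensional subspace of $F^\perp$ and*

$$
\operatorname{cost}(Q_V)\le\frac{u+4}{1-6\sqrt\theta}.
$$

*Proof.* Apply the second inequality of (5) to $H=Y^{1/2}$, whose Frobenius norm is $\sqrt m$. By concentration, with probability at least $1-e^{-2}$,

$$
\sigma_{\min}(U)\ge1-\sqrt{2\theta}\,\frac{\sqrt m+3}{\sqrt m}\ge1-6\sqrt\theta\ge\tfrac12. \tag{6}
$$

Next fix a group and take $H=A_gY^{1/2}$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ padded by zeros. Let $H_i$ be obtained by deleting its first $i-1$ singular components. The $i$th singular value of $HG$ is at most $\|H_iG\|_{\rm op}$. Define

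$$
Z_i=\frac{\|H_iG\|_{\rm op}-\mathbb E\|H_iG\|_{\rm op}}{\sigma_i},\qquad \xi=\max\{0,Z_1,\dots,Z_m\},
$$

with $Z_i=0$ when $\sigma_i=0$. Each $Z_i$ is centered and $1$-Lipschitz, so $\mathbb E\xi\le\sqrt{2\ln(m+1)}\le\sqrt{2m}$. By (5), the $i$th singular value of $HG$ is at most $\|H\|_F+(\sqrt m+\xi)\sigma_i$ for $i\le m$. Since $HG$ has rank at most $m$, (3) gives

$$
\mathbb E\|HG\|_p\le m^{1/p}\|H\|_F+(\sqrt m+\sqrt{2m})\|H\|_p\le4\sqrt m.
$$

The map $G\mapsto\|HG\|_p$ is $1$-Lipschitz because $p\ge2$ and $\|H\|_{\rm op}\le1$. Outside an event of probability $ke^{-u^2/2}=1/4$, every group therefore has $\|A_gU\|_p\le4+u/\sqrt m$. Finally, $\|A_gQ_V\|_p\le\|A_gU\|_p/\sigma_{\min}(U)$, and $YQ_F=0$ implies $V\subseteq F^\perp$. ∎

*Proof of Theorem 1.* Take $\theta=1/(144u)$. If $\dim F\ge s$, discard any $s$ dimensions of $F$. Otherwise discard $F\oplus V$. When $\mathrm{OPT}\le1$, the resulting cost is, with probability at least $0.6$, at most

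$$
12\sqrt u+\frac{u+4}{1-1/(2\sqrt u)}=u+O(\sqrt u).
$$

It remains to find the scale. PCA on the pooled data computes $\rho^2=\min_Q\sum_g\|A_gQ\|_F^2$, and $\rho/\sqrt{kd}\le\mathrm{OPT}\le\rho$. If $\rho=0$, the pooled solution is optimal. Otherwise cover this interval by a geometric grid of ratio $1+1/u$. For each grid value, divide the data by that value and run the procedure. Abandon any run that becomes infeasible or exceeds the step limit, and return the best projector found, including the pooled one. One grid value lies between $\mathrm{OPT}$ and $(1+1/u)\mathrm{OPT}$. Since $u=\sqrt{2\ln k}+O(1)$, the theorem follows. ∎

## 4 When Must a Tensor Spread Out?

We start from not-all-equal 3SAT with a bounded number of occurrences per variable. It is NP-hard to distinguish satisfiable instances from those in which every assignment violates a fixed positive fraction of the clauses. This is a standard consequence of the PCP theorem (Arora et al., 1998) and expander replacement (Papadimitriou and Yannakakis, 1991). Call the two cases YES and NO.

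Represent truth values by $\pm1$. Form an integer matrix $T$ with $n$ rows by listing first the variables and then, for each clause, the sum of its three literals. The top block of $T$ is the identity. Its absolute row and column sums are at most a constant $B$, so $I\preceq T^\top T\preceq B^2I$. In the YES case, $Tz$ is a sign vector for some sign vector $z$. In the NO case, for every sign vector $z$, at least $\beta n$ entries of $Tz$ equal $\pm3$, where $\beta>0$ is constant.

Let $S\subseteq\mathbb R^n$ be the range of $T$. In the NO case,

$$
\operatorname{dist}(\sigma,S)\ge\alpha\sqrt n\quad\text{for all }\sigma\in\{\pm1\}^n,
\qquad \alpha=\min\Big\{1,\frac{2\sqrt\beta}{1+B}\Big\}. \tag{7}
$$

To check this, let $\sigma'$ be the top block of $\sigma$. For any real $z$ we have $|z-\sigma'|\le|Tz-\sigma|$. Hence $2\sqrt{\beta n}\le|T\sigma'-\sigma|\le(1+B)|Tz-\sigma|$.

Put $e_\pm=(1,\pm1)/\sqrt2$. Let $E\subseteq\mathbb R^n\otimes\mathbb R^2$ be the range of the rational orthogonal projector

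$$
\Pi=\tfrac1n\mathbf 1\mathbf 1^\top\otimes e_+e_+^\top+Q_S\otimes e_-e_-^\top. \tag{8}
$$

A vector $x\in(\mathbb R^n\otimes\mathbb R^2)^{\otimes j}$ consists of blocks $x_v$, indexed by $v\in[n]^j$. Each block has entries $x_{v,\omega}$, indexed by $\omega\in\{0,1\}^j$. Call $x$ *$L$-sparse* if every block has at most $L$ nonzero entries.

In the YES case, take a sign vector $\sigma\in S$. Every block of $(\mathbf 1\otimes e_++\sigma\otimes e_-)/\sqrt2$ is a standard basis vector. The same is true of its $j$th tensor power, which belongs to $E^{\otimes j}$. The next result describes the NO case. Put $\gamma=\alpha^2/72$.

**Proposition 4 (Exponential spreading).** *For every $\delta>0$ there is a $j_0$, independent of the instance, with the following property in the NO case. Let $j\ge j_0$, let $1\le L\le2^{\gamma^2j/8}$ be an integer, and let $x\in E^{\otimes j}$. If $h$ keeps the $L$ entries of largest magnitude in each block of $x$ and is zero elsewhere, then $|h|\le\delta|x|$.*

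*Proof.* **One factor.** We first show that every $x\in\mathbb R^n\otimes\mathbb R^2$ satisfies

$$
\gamma|x|^2\le\operatorname{dist}(x,E)^2+\sum_{c=1}^n|x_{c,0}x_{c,1}|. \tag{9}
$$

Let $y$ keep the larger entry in magnitude from each block. Then $|x-y|^2$ is at most the sum in (9). For some real vector $a$ and sign vector $\sigma$,

$$
y=\big(a\otimes e_++(\sigma\circ a)\otimes e_-\big)/\sqrt2,
$$

where $\circ$ is the entrywise product. Write $a=t\mathbf 1+a'$ with $a'\perp\mathbf 1$, and put $\eta=\operatorname{dist}(y,E)$. By (8), both $|a'|$ and $\operatorname{dist}(\sigma\circ a,S)$ are at most $\sqrt2\,\eta$. Since $\sigma\circ a=t\sigma+\sigma\circ a'$, (7) gives $\alpha|t|\sqrt n\le2\sqrt2\,\eta$. Thus $|y|=|a|\le5\eta/\alpha$, and

$$
|x|\le\frac6\alpha\big(\operatorname{dist}(x,E)+|x-y|\big).
$$

Squaring proves (9).

**Sparse tensors.** Let $\Pi_i$ apply $\Pi$ to the $i$th factor, and put $M=j^{-1}\sum_i\Pi_i$. Then $0\preceq M\preceq I$, and $M$ fixes every vector of $E^{\otimes j}$. For an arbitrary tensor $z$, fix all indices outside factor $i$ and apply (9). Sum over the fixed indices and average over $i$. The result is

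$$
\gamma|z|^2\le\langle z,(I-M)z\rangle+\frac1j\sum_v\sum_{\{\omega,\omega'\}}|z_{v,\omega}z_{v,\omega'}|, \tag{10}
$$

where the inner sum runs over the edges of the cube $\{0,1\}^j$.

Every nonempty subset $W$ of the cube has a point with at most $\log_2|W|$ neighbors in $W$. This follows by splitting $W$ along a nonconstant coordinate and applying induction to the smaller part. Remove such points successively, orienting the remaining incident edges away from each removed point. The matrix of this orientation has row sums at most $\log_2|W|$ and column sums at most $j$. Its operator norm is therefore at most $\sqrt{j\log_2|W|}$.

Apply this to the support of each block. If $z$ is $2^{\gamma^2j/4}$-sparse, the last term of (10) is at most $\gamma|z|^2/2$. Consequently

$$
|z|\le\sqrt{2/\gamma}\,\big|(I-M)^{1/2}z\big|
\qquad\text{for every }2^{\gamma^2j/4}\text{-sparse }z. \tag{11}
$$

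**A sparse approximation of the projector.** For each $\zeta>0$, there is a matrix $\widetilde\Pi$ with $\|\widetilde\Pi-\Pi\|_{\rm op}\le\zeta$ and at most $\Delta$ nonzero entries per row, where $\Delta$ depends only on $\zeta$ and $B$. For the first term in (8), approximate $\mathbf 1\mathbf 1^\top/n$ by a power of the lazy walk on a bounded-degree regular expander. For the second, truncate

$$
Q_S=B^{-2}\sum_{l\ge0}T(I-B^{-2}T^\top T)^lT^\top.
$$

Both approximations converge geometrically at rates independent of $n$.

Define $\widetilde M=j^{-1}\sum_i\widetilde\Pi_i$, so that $\|\widetilde M-M\|_{\rm op}\le\zeta$. Each block of $\widetilde\Pi_i y$ depends on at most $2\Delta$ blocks of $y$. Every string in its support agrees, outside coordinate $i$, with a string in the support of one of those blocks. Thus $\widetilde M$ maps $L$-sparse vectors to $4j\Delta L$-sparse vectors.

**Small overlap.** Choose an integer $D$ with $(1+2\sqrt{2/\gamma})/\sqrt D\le\delta$. Choose $\zeta$ with $(1+\zeta)^D-1\le D^{-1/2}$, which fixes $\Delta$. Finally choose $j_0$ so that $(4j\Delta)^D\le2^{\gamma^2j/8}$ for all $j\ge j_0$.

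Let $y$ be an $L$-sparse unit vector. Set $z=M^Dy$ and $\tilde z=\widetilde M^Dy$. Then $|z-\tilde z|\le D^{-1/2}$, and $\tilde z$ is $2^{\gamma^2j/4}$-sparse. Since $\lambda^{2D}(1-\lambda)\le1/D$ on $[0,1]$, we also have $|(I-M)^{1/2}z|\le D^{-1/2}$. Applying (11) to $\tilde z$ gives

$$
|z|\le D^{-1/2}+2\sqrt{2/\gamma}\,D^{-1/2}\le\delta.
$$

For $x\in E^{\otimes j}$, it follows that $\langle x,y\rangle=\langle x,M^Dy\rangle\le\delta|x|$. If $h\ne0$, take $y=h/|h|$, for which $\langle x,y\rangle=|h|$. ∎

The exponential dependence on $j$ controls the size of the reduction. It lets us take $L\approx\ln^2n$ while the logarithm of the number of blocks is only $O(\ln n\ln\ln n)$.

## 5 What an Efficient Algorithm Cannot Guarantee

**Theorem 5 (Sharpness of the ratio).** *Fix $\varepsilon>0$ and $1\le p\le\infty$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no randomized polynomial-time algorithm approximates (1) within $(1-\varepsilon)\sqrt{2\ln k}$ for all sufficiently large $k$. This holds even when every group has one row and $r=d-1$.*

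We use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1). For every $\delta>0$ there are $\tau_0,c_0>0$ with the following property. If $w\ne0$, $\tau\ge\tau_0$ and $\tau\max_i|w_i|\le c_0|w|$, then a uniform sign vector $\sigma$ satisfies

$$
\Pr\big[\langle\sigma,w\rangle\ge\tau|w|\big]\ge e^{-(1+\delta)\tau^2/2}. \tag{12}
$$

*Proof.* Fix $0<\delta<1/4$ with $(1-2\delta)/\sqrt{1+3\delta}>1-\varepsilon$. Take an instance from Section 4, with $n$ sufficiently large, and set

$$
j=\Big\lceil\frac{16}{\gamma^2}\log_2\ln n\Big\rceil,\qquad
L=\lfloor\ln^2n\rfloor,\qquad R=2^j,\qquad d=(2n)^j,
$$

$$
\tau^2=\frac{2j\ln n}{\delta},\qquad
q=\tfrac12e^{-(1+\delta)\tau^2/2},\qquad
N=\Big\lceil\frac{2(R+1)^2}{q}\Big\rceil.
$$

Then $j\ge j_0$ and $L\le2^{\gamma^2j/8}$. As $n$ grows, $\tau\to\infty$ and $\tau/\sqrt L\to0$.

**The groups.** Draw a list $\Sigma$ of $N$ independent uniform vectors from $\{\pm1\}^R$. By Sauer's lemma, halfspaces cut out at most $2^{(R+1)^2}$ subsets of this cube. A subset of measure at least $q$ is missed with probability at most $e^{-qN}$. With probability at least $1-e^{-(R+1)^2}$, the list therefore meets every halfspace of measure at least $q$. Assume that it does.

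For every $v\in[n]^j$ and $\sigma\in\Sigma$, create a group whose single row is the functional $x\mapsto\langle\sigma,x_v\rangle$ on $\mathbb R^d$. Create one further group for each row of $d^2(I-\Pi^{\otimes j})$. Denote all these rows by $a_g$, and set $r=d-1$. For every $p$,

$$
n^{j/2}\,\mathrm{OPT}=\min_{|x|^2=n^j}\ \max_g|\langle a_g,x\rangle|. \tag{13}
$$

There are $k=n^jN+d$ groups, so

$$
\ln k\le j\ln n+(1+\delta)\frac{\tau^2}2+O(j)\le(1+3\delta)\frac{\tau^2}2. \tag{14}
$$

The instance is rational and can be constructed in time $n^{O(\log\log n)}$.

**The YES case.** Some $x\in E^{\otimes j}$ has a standard basis vector in every block. Its squared norm is $n^j$. Each sign functional has value $\pm1$ on it, and the further rows vanish. Thus (13) is at most one.

**The NO case.** First take $x\in E^{\otimes j}$ with $|x|^2=n^j$. Write $x=h+w$, with $h$ as in Proposition 4. The average of $|w_v|^2-|h_v|^2$ over the blocks is at least $1-2\delta^2$. Some block consequently satisfies

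$$
|w_v|\ge1-\delta,\qquad
\max_\omega|w_{v,\omega}|\le\frac{|h_v|}{\sqrt L}\le\frac{|w_v|}{\sqrt L}.
$$

For large $n$, (12) applies to $w_v$. The vectors $h_v$ and $w_v$ have disjoint supports. Hence $\langle\sigma,h_v\rangle$ is independent of $\langle\sigma,w_v\rangle$, and it is nonnegative with probability at least one half. The halfspace

$$
\{\sigma:\langle\sigma,x_v\rangle\ge(1-\delta)\tau\}
$$

has measure at least $q$ and so meets $\Sigma$. By homogeneity,

$$
\max_{v,\ \sigma\in\Sigma}|\langle\sigma,x_v\rangle|\ge(1-\delta)\tau\,n^{-j/2}|x|
\qquad\text{for all }x\in E^{\otimes j}. \tag{15}
$$

Now take any $x\in\mathbb R^d$ with $|x|^2=n^j$. Write $x=x'+x''$, where $x'=\Pi^{\otimes j}x$. Either one of the further rows has magnitude greater than $\tau$ on $x$, or $|x''|\le\tau d^{-3/2}$. In the second case, $|x'|=(1-o(1))n^{j/2}$, and replacing $x$ by $x'$ changes each sign functional by at most $\sqrt R\,|x''|\le\tau/d$. Applying (15) to $x'$ shows that (13) is at least $(1-2\delta)\tau$.

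By (14), the optimal values in the two cases differ by a factor of at least

$$
(1-2\delta)\tau\ge\frac{1-2\delta}{\sqrt{1+3\delta}}\sqrt{2\ln k}>(1-\varepsilon)\sqrt{2\ln k}.
$$

An algorithm with the stated ratio would distinguish them in randomized time $n^{O(\log\log n)}$. ∎

**Widths and quadratic maximization.** For one-row groups and $r=d-1$, the width of the point set $\{\pm a_1,\dots,\pm a_k\}$ is $2\,\mathrm{OPT}$. Under the assumption of Theorem 5, the $O(\sqrt{\log k})$ ratio of Varadarajan et al. (2007) thus has the optimal order. Also,

$$
\max\{|x|^2:\ \langle a_g,x\rangle^2\le1\text{ for all }g\}=\mathrm{OPT}^{-2}.
$$

This quadratic program is hard to approximate within $(2-\varepsilon)\ln k$, which matches the leading constant of Nemirovski, Roos and Terlaky (1999).

## 6 Discussion

Theorems 1 and 5 place the approximation threshold at $\sqrt{2\ln k}$ throughout the range from Frobenius to spectral error. For squared errors it is $2\ln k$. The hardest instances already occur when the groups are points and only one direction is discarded.

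The threshold is asymptotic in $k$ and does not determine the best ratio for a small fixed number of groups. The reduction has slightly superpolynomial size, and we do not know whether $\mathrm P\ne\mathrm{NP}$ alone gives the same bound for deterministic algorithms. For $p<2$, the lower bound remains valid, but $\mathcal K$ need not be convex. The best ratio in that range is left open.

## A Numerical details and extensions

### A.1 Finite precision

Let $b$ be the input length. The condition $\rho=0$ is an exact rank test. Otherwise $\rho\ge2^{-\operatorname{poly}(b)}$, so the rescaled data have norm at most $2^{\operatorname{poly}(b)}$.

Relax every constraint on $(X,Y)$ by $\nu=2^{-\operatorname{poly}(b)}$. When $\mathrm{OPT}\le1$, the relaxed set is bounded and convex. It contains a ball of radius $\nu\,2^{-\operatorname{poly}(b)}$ around $Q_*$ and its witness. The ellipsoid method minimizes $\|X-X_t\|_F^2$ over this set to exponentially small error in polynomial time (Grötschel, Lovász and Schrijver, 1988). By strong convexity in $X$, the output is exponentially close to an exact projection onto a convex set containing $Q_*$. Thus (4) holds up to an exponentially small error.

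The proof uses only two properties of $F_t$: the inequality $Q_{F_t}\preceq X_t/\theta$ and the bound on the compression of $X_t$ to $F_t^\perp$. An eigendecomposition with small backward error preserves both up to a small error, without any eigengap assumption.

Finally, round an orthonormal basis of $F$ and the columns of $U$ to rationals, and return the exact projector onto their span. By (6), these columns are well conditioned. Polynomially many bits therefore make all resulting errors negligible in Theorem 1.

### A.2 Worst-group reduced-rank regression

Given features $\Phi_g$ and responses $\Psi_g$, consider

$$
\mathrm{OPT}_{\rm reg}=\min_{\operatorname{rank}W\le r}\ \max_g\|\Phi_gW-\Psi_g\|_p,\qquad p\ge2.
$$

Let $W_0$ solve the convex problem without the rank constraint, and put $A_g=\Phi_gW_0$. If $W_*$ is optimal at rank $r$, the triangle inequality gives $\|\Phi_g(W_0-W_*)\|_p\le2\,\mathrm{OPT}_{\rm reg}$. Discarding a subspace of the kernel of $W_*$ shows that (1) has value at most $2\,\mathrm{OPT}_{\rm reg}$. With $Q$ from Theorem 1, the matrix $W_0(I-Q)$ has rank at most $r$ and error $O(\sqrt{\log k})\,\mathrm{OPT}_{\rm reg}$, up to the accuracy of the convex solver.

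Conversely, take $\Phi_g=\Psi_g=A_g$. Any $W$ of rank at most $r$ has a rank-$s$ projector $Q$ with $WQ=0$, and $\|A_gQ\|_p\le\|A_gW-A_g\|_p$. The choice $W=I-Q$ attains equality. Regression therefore contains (1), and the order $\sqrt{\log k}$ is optimal under the assumption of Theorem 5.
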